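# Long Steps with Slight Gradient Noise Beat Random Function Descent on High-Dimensional Squared Exponential Random Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Function Descent (RFD) is gradient descent with the step size that minimizes the expected cost after one step. We show that a different step size schedule is polynomially faster on average, even when the prior of RFD is correct. We consider Gaussian random functions with squared exponential covariance and let the dimension tend to infinity before the number of steps $n$. Progress is measured by the gap to a cost level that no schedule can pass. Averaged over the first $n$ steps, the gap of RFD is at least of order $n^{-2/3}$. The same holds for every schedule that respects the usual stability limit. For every $\alpha<4/5$ we construct a schedule with occasional long steps whose average gap is at most $n^{-\alpha}$ for large $n$, provided the gradients carry Gaussian noise of norm $n^{-4}$. The schedule uses no momentum. No schedule has a gap of smaller order than $1/n$.

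## 1 Introduction

Much of the work of tuning gradient descent goes into its learning rate. Benning and Döring [4] derive this rate from a prior on the cost function. Their method, RFD, moves to the minimizer of the expected cost given the current value and gradient. For isotropic Gaussian priors this is gradient descent with an explicit schedule. They note that RFD is greedy and forgetful, and they suggest memory as a way to improve it. We ask how much can be gained by changing only the schedule.

The question has a precise meaning in high dimension, where the cost along the iterates becomes deterministic [5]. The long-time behavior of such limits has mostly been studied for spherical spin glasses. There a threshold energy was predicted by Cugliandolo and Kurchan [6], attained by Subag [15], and shown to be a barrier for Lipschitz algorithms by Huang and Sellke [9]. Sellke [14] proved that low temperature Langevin dynamics approaches it in pure models. On numerical grounds, Folena and Zamponi [7] conjecture that gradient flow in the pure 3-spin model approaches it like $t^{-2/3}$. Our lower bound has their exponent. Our main result is that step sizes alone can beat it.

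Long steps are a classical tool on quadratic functions, where Chebyshev step sizes give a quadratic speed-up [17] and can be ordered stably [1]. On smooth convex functions the silver schedule gives a smaller speed-up [2], and the quadratic one is impossible in the worst case [12, 16]. These results do not apply here. Our iterates pass through a long succession of saddle-like regions, and a schedule has to keep amplifying their unstable directions while those directions rotate.

Several of our tools come from earlier work. The high-dimensional limit is identified by the Gaussian conditioning of [5]. Expansions of iterates over trees appear, for example, in [11]. Nesting long steps between runs of damping steps is the idea of telescopic projective integration [8]. The alternative between making progress and staying local is used to escape saddle points in [10].

**Our contributions and outline.** All results concern the squared exponential covariance in the limit of infinite dimension. Theorem 4.1 is the main result, and Theorem 3.4 supplies the comparison with RFD.

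- **Sec. 2** We identify the limit with gradient ascent on one explicit function.
- **Sec. 3** We prove a **lower bound** of order $n^{-2/3}$ on the average gap of RFD and of all stable schedules, and a bound of order $1/n$ for arbitrary schedules.
- **Sec. 4** We construct an **example** of a schedule that attains every exponent below $4/5$ under slight gradient noise.
- **Sec. 5** We state what remains open.

Proofs are in the appendix.

## 2 Step size schedules in high dimension

Let $\mathbf J_d$ be a Gaussian random function on $\mathbb R^d$ with mean $\mu$ and covariance $\sigma^2\exp(-\|w-w'\|^2/2s^2)$. We measure progress from a starting point $w_0$ by

$$\mathbf f_d(x)=\frac{\mu-\mathbf J_d(w_0+sx)}{\sigma\sqrt d}.$$

This function is centered with covariance $K/d$, where $K(x,y)=e^{-\|x-y\|^2/2}$. Descent on $\mathbf J_d$ is ascent on $\mathbf f_d$, and the change of units does not affect RFD, which is scale invariant. We study

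$$X_0=0,\qquad X_{n+1}=X_n+h_nG_n,\qquad G_n=\nabla\mathbf f_d(X_n)+\nu\,\Xi_n. \tag{1}$$

The $\Xi_n\sim\mathcal N(0,\mathbb I/d)$ are independent of each other and of $\mathbf f_d$, and $\nu\in[0,1]$. Exact gradients correspond to $\nu=0$. In the Gaussian mini-batch model of [4, Sec. 6], $\nu^2$ is inversely proportional to the batch size. By [4, Table 1], the learning rates of RFD are

$$h_n=\Big(\tfrac12\mathbf f_d(X_n)+\sqrt{\tfrac14\mathbf f_d(X_n)^2+\|G_n\|^2}\Big)^{-1}. \tag{2}$$

**Definition 2.1 (Limit function).** The set $\mathbb T$ of *trees* is the smallest set that contains symbols $\xi_0,\xi_1,\dots$ and every finite multiset $S$ of trees. We view $S$ as a root with $k_T(S)$ copies of each *branch* $T$.

Sizes are given by $|\xi_n|=1$ and $|S|=1+\sum_Tk_T(S)|T|$. A tree without branches has height $0$, and any other tree is one higher than its highest branch.

For $x\in\ell^2(\mathbb T)$ put

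$$u(x)_S=e^{-\|x\|^2/2}\prod_T\frac{x_T^{k_T(S)}}{\sqrt{k_T(S)!}},\qquad u(x)_{\xi_n}=0,\qquad F(x)=\langle x,u(x)\rangle .$$

The exponential series gives $\langle u(x),u(y)\rangle=K(x,y)$ and shows that $u$ and $F$ are analytic. Let $e_n$ be the basis vector of $\xi_n$. The counterpart of (1) is

$$x_0=0,\qquad x_{n+1}=x_n+h_n(g_n+\nu e_n),\qquad g_n=\nabla F(x_n). \tag{3}$$

We abbreviate $u_n=u(x_n)$, $E_n=F(x_n)$ and $K_{nj}=K(x_n,x_j)$. For RFD, $h_n$ in (3) is given by (2) with $E_n$ and $g_n+\nu e_n$ in place of $\mathbf f_d(X_n)$ and $G_n$.

**Lemma 2.2 (Response coefficients).** *Define $R_{n+1,n}=h_n$ and, for $i<n$,*

$$R_{n+1,i}=(1-h_nE_n)R_{ni}+h_n\sum_{i<j<n}R_{nj}K_{nj}R_{ji}. \tag{4}$$

*Then*

$$x_n=\sum_{j<n}R_{nj}(u_j+\nu e_j),\qquad E_n=\sum_{j<n}R_{nj}K_{nj},\qquad g_n=u_n-E_nx_n+\sum_{j<n}R_{nj}K_{nj}x_j .$$

Equation (4) is a discrete analogue of the response equation of [6].

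**Proposition 2.3 (High-dimensional limit).** *Let the learning rates be deterministic and positive, or be those of RFD. For every fixed $n$, we have $\mathbf f_d(X_n)\to E_n$ in probability as $d\to\infty$.*

From now on we work with (3). The letters $c,C$ denote positive constants that may change from line to line.

## 3 A lower bound for the RFD schedule

The function $F$ is bounded, and it comes close to its bound only at points that put weight on very large trees. Write $\|x\|_*^2=\sum_T|T|x_T^2$.

**Lemma 3.1 (Barrier).** *There is an absolute constant $c>0$ such that for all $x\in\ell^2(\mathbb T)$:*

1. *$|F(x)|\le2$.*
2. *$2-F(x)\ge c/n$ if $x$ is supported on trees of height less than $n$.*
3. *$2-F(x)\ge c/\log^2(2+\|x\|_*)$.*

The value $2$ is the large $p$ limit of the $p$-spin threshold $2\sqrt{(p-1)/p}$. We call $\varepsilon_n=2-E_n$ the *gap*. By Lemma 2.2 and induction, $x_n$ is supported on trees of height less than $n$. Hence every schedule satisfies

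$$\varepsilon_n\ge c/n\qquad(n\ge1). \tag{5}$$

**Definition 3.2 (Stable schedule).** A schedule is *$A$-stable* if $0<h_n\le\frac12+A\varepsilon_n$ for all $n$.

Lemma 4.6 below shows that the relevant curvatures lie in $[-\varepsilon_n,4-\varepsilon_n]$. So $1/2$ is the familiar stability limit, two over the largest curvature. The asymptotic learning rate of [4] is $1/E_n$ in our units, which tends to this limit as the gap closes.

**Lemma 3.3 (RFD is stable).** *If $0<h_n\le\bar h$ and $h_nE_n\le1$ for all $n$, then the schedule is $\max(\frac12,\bar h)$-stable. RFD is $4$-stable.*

The first statement covers every bounded schedule obtained from the asymptotic learning rate by clipping, warmup or decay.

**Theorem 3.4 (Lower bound).** *For every $A\ge0$ there is $c_A>0$ such that every $A$-stable schedule satisfies, for all $\nu\in[0,1]$ and $n\ge1$,*

$$\varepsilon_n\ge c_A\Big(\log(2+n)+\sum_{k<n}\varepsilon_k\Big)^{-2}
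\qquad\text{and}\qquad
\frac1n\sum_{k<n}\varepsilon_k\ge c_A\,n^{-2/3}.$$

The reason is that a gap of $\varepsilon$ requires $\|x\|_*$ to be exponentially large in $\varepsilon^{-1/2}$. A stable step multiplies this norm by only $1+O(\varepsilon)$, up to a bounded additive term.

## 4 A long step schedule

**Theorem 4.1 (Acceleration by step sizes).** *For every $\alpha\in(0,4/5)$ there are $C,\nu_0>0$ with the following property. For every $\nu\in(0,\nu_0]$ there is a deterministic sequence of positive learning rates such that*

$$\varepsilon_n\le C\log^8(1/\nu)\,n^{-\alpha}\qquad\text{for all }1\le n\le\nu^{-1/4}.$$

*In the same range, a suitable absolute constant learning rate below $1/2$ gives $\varepsilon_n\le C\log^6(1/\nu)\,n^{-2/3}$.*

The last statement shows that Theorem 3.4 is tight up to logarithms within the stable class. Applying the first statement with a slightly larger exponent gives the separation.

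**Corollary 4.2.** *Let $\alpha<4/5$ and let $n$ be large. With $\nu=n^{-4}$, some deterministic schedule has average gap at most $n^{-\alpha}$ over the first $n$ steps. The average gap of RFD is at least $cn^{-2/3}$ at every noise level $\nu\in[0,1]$.*

### 4.1 Cycles

**Lemma 4.3 (Smoothness).** *There is an absolute constant $L\ge10$ that bounds the operator norms of $D^2F$, $D^3F$ and $D^4F$ everywhere. If $2-F(x)\le2\delta$ with $\delta>0$, then $-\nabla^2F(x)\succeq-\frac L2\sqrt\delta$.*

Our building block is a cycle of about $\sqrt T$ steps whose learning rates sum to about $T$. For learning rates $h_1,\dots,h_k$ write

$$P_{i,j}(\lambda)=\prod_{i<m<j}(1-h_m\lambda),\qquad P=P_{0,k+1}.$$

**Lemma 4.4 (Cycles).** *For every $\eta\in(0,\frac12)$ there are $\rho\ge2$ and $C$ as follows. For each $T\in\{1,\rho,\rho^2,\dots\}$ there is a palindrome $h_1,\dots,h_k\ge1/L$, the $T$-cycle, with $k\le T^{1/2+\eta}$. With $I=[-L/T,L]$ it satisfies:*

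1. *$T/L\le\sum_jh_j\le CT$, and $|P(\lambda)|\le(1+T\lambda/L)^{-1}$ on $[0,L]$.*
2. *All prefix polynomials $P_{0,j}$ and suffix polynomials $P_{j,k+1}$ are bounded in modulus by $C$ on $I$.*
3. *$\sum_{j>i}h_j\sup_I|P_{i,j}|\le CT(1+\log T)$ for all $i$.*

*The $1$-cycle is the single step $1/L$.*

The last two properties let a cycle tolerate a Hessian that changes from step to step.

### 4.2 Rounds

Fix $\eta$ and put $\Lambda=\log(1/\nu)$. From here on, constants may depend on $\eta$, and $\nu>0$ is sufficiently small in terms of $\eta$.

**Definition 4.5 (Long step schedule).** The schedule is a sequence of rounds. For a round that starts with gap $\delta$, set

$$W=\Lambda^2/\delta,\qquad \Gamma=W^{-3/2}\Lambda^{-4}=\delta^{3/2}\Lambda^{-7},\qquad T_*=\max(1,\delta^{-1/2}).$$

Let $T_p$ be the largest power of $\rho$ not exceeding $\min(p,T_*)$, and put $t_p=T_1+\dots+T_p$. Use this definition up to the first index $N$ with $t_N\ge W$. Continue symmetrically by $T_{2N+1-p}=T_p$.

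Write $b_p=\|\nabla F\|+\nu^{3/4}$, with the gradient evaluated where cycle $p$ is due to begin.

- If $b_1^2>\Gamma/2$, the round is a single step with learning rate $1/L$.
- Otherwise it runs the $T_p$-cycles for $p=1,\dots,2N$. It stops just before the first $p$ with $\sum_{i\le p}T_ib_i^2>\Gamma$.

Rounds are started at times up to $\nu^{-1/4}$. After the last one the learning rate is $1/L$.

A round thus has a warmup, a plateau and a cool-down, and it is cut short once the gradients have been large enough. Since (3) is deterministic, so is the resulting schedule.

### 4.3 Why every round makes progress

A round that is cut short increases $F$ by at least $c\Gamma$. The main task is to exclude a round that runs to its end with small gradients. To do so we follow one noise vector through the round.

We use the full Fock space $\bigoplus_{k\ge0}\ell^2(\mathbb T)^{\otimes k}$, with unit vector $\Omega$ in the summand $k=0$ (see [13]). The operators $a(v)\psi=v\otimes\psi$ satisfy $a(v)^*a(w)=\langle v,w\rangle$. Put $S(v)=a(v)+a(v)^*$. For a unit vector $v$, the operator

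$$D(v)=2-S(v)=(1-a(v))^*(1-a(v))$$

has spectrum in $[0,4]$.

**Lemma 4.6 (Propagation of noise).** *Let $H_j=D(u_j)-\varepsilon_j$ and*

$$Z_{n,m}=\big\langle\Omega,(1-h_{n-1}H_{n-1})\cdots(1-h_mH_m)\,\Omega\big\rangle .$$

*For every schedule and $1\le m\le n$, we have $\langle x_n,e_{m-1}\rangle=\nu h_{m-1}Z_{n,m}$.*

If the iterates stood still, $Z$ would grow by a factor of about $e^{c\delta W}$ over a round. A bound in operator norm cannot show that this growth persists, because $H_j$ may drift by much more than $\delta$. We use instead that the first order change of $H_j$ is controlled by $D^{1/2}$, so the damping of the cycles absorbs it.

**Proposition 4.7 (Progress).** *Every round of Definition 4.5 increases $F$ by at least $c\Gamma$. During the round the gap stays at most $2\delta$.*

Up to powers of $\Lambda$ and $\delta^{-\eta}$, halving the gap therefore takes $\delta^{-1/2}$ rounds of $\delta^{-3/4}$ steps each. This gives the exponent $4/5$.

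## 5 Limitations and extensions

1. We treat one covariance model and take $d\to\infty$ first.
2. Theorem 4.1 needs positive noise, which seeds the unstable directions. We have not proved it for $\nu=0$. In the mini-batch model, Corollary 4.2 uses batches of size of order $n^8$.
3. The $n^{-2/3}$ lower bound concerns the average gap. We do not prove it for each single iterate, and we do not prove that RFD itself converges.
4. The best exponent for arbitrary schedules lies between $4/5$ and $1$. We do not determine it.
5. The constants in Lemma 4.4 are very large, so the construction is not a practical optimizer.

## 6 Conclusion

On squared exponential random functions in high dimension, the greedy choice made by RFD keeps it within the stability limit. That limit forces an average gap of order at least $n^{-2/3}$. With slight gradient noise, a schedule that occasionally exceeds the limit is polynomially faster, although it still moves only along the current gradient.

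# Appendix

## A Proofs

### A.1 Section 2: Step size schedules in high dimension

**Proof of Lemma 2.2.** Suppose $x_n$ has the stated form. Then $\langle x_n,u(y)\rangle=\sum_jR_{nj}K(y,x_j)$ for all $y$. At $y=x_n$ this function has value $E_n$ and gradient $-\sum_jR_{nj}K_{nj}(x_n-x_j)$. By the product rule, $g_n$ is this gradient plus $u_n$. Substituting into (3) gives the stated form of $x_{n+1}$. ∎

**Proof of Proposition 2.3.** Let $V_n=\operatorname{span}\{u_j,e_j:j<n\}$, which contains $x_0,\dots,x_n$.

Suppose these points are distinct. The kernel $K$ is strictly positive definite, so $u_n$ and $e_n$ are linearly independent modulo $V_n$. Also $g_n-u_n\in V_n$. Thus $g_n+\nu e_n\notin V_n$. In particular, the RFD rule is positive and continuous at the limiting data, and $x_{n+1}\notin V_n$. By induction, all iterates are distinct and $\{g_j,e_j:j<n\}$ is a basis of $V_n$.

We now show by induction on $n$ that the values $\mathbf f_d(X_j)$ and the Gram matrix of the vectors $\nabla\mathbf f_d(X_j),\Xi_j$, for $j<n$, converge in probability to their counterparts in (3). Let $\hat V_n$ be the span of these vectors. Under the induction hypothesis, Gram–Schmidt identifies $\hat V_n$ isometrically with $V_n$, with probability tending to one. Under this identification the vectors and $X_0,\dots,X_n$ converge.

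Condition on all values, gradients and noise vectors before time $n$. Each evaluation point is a function of earlier observations, so the conditional law is obtained by treating the points as deterministic [3, 5].

*Normal part.* Restricted to $\hat V_n$, the derivatives of $\mathbf f_d$ in $d-2n$ orthonormal normal directions are independent fields with covariance $K/d$. They are independent of $\mathbf f_d|_{\hat V_n}$, and they were observed to vanish at $X_0,\dots,X_{n-1}$. By the law of large numbers, the squared norm of the normal part of $\nabla\mathbf f_d(X_n)$ tends to

$$\operatorname{dist}(u_n,\operatorname{span}\{u_j:j<n\})^2=\operatorname{dist}(g_n,V_n)^2 .$$

*Tangential part.* The value and the $2n$ tangential derivatives at $X_n$ have conditional variance at most $1/d$. The conditional mean on $\hat V_n$ is the unique function $\sum_{j<n}A_j(y)K(y,X_j)$, with affine $A_j$, that matches the observed values and gradients. The interpolation matrix is invertible at distinct nodes, because exponentials with distinct exponents are linearly independent over the polynomials. So the interpolant depends continuously on the nodes and the data.

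Writing $y\in V_n$ as $\sum_j(A_j(y)u_j+B_j(y)e_j)$ gives $F(y)=\sum_jA_j(y)K(y,x_j)$. Hence $F|_{V_n}$ is its own interpolant. The value and the tangential gradient therefore converge to those of $F$ at $x_n$.

Finally, $\Xi_n$ is asymptotically a unit vector orthogonal to $\hat V_n$ and to $\nabla\mathbf f_d(X_n)$. This matches $e_n$ and completes the induction. ∎

### A.2 Section 3: A lower bound for the RFD schedule

**Proof of Lemma 3.1.** By truncation and continuity we may assume that $x$ has finite support. Order the trees totally, either by height or by size, breaking ties arbitrarily. In both orders a tree is larger than its branches.

Put $\tau(S)=\sum_{T\ge S}x_T^2$. The intervals $I_T=(\tau(T)-x_T^2,\tau(T)]$ partition $(0,\|x\|^2]$, with larger trees further left.

Let $\sigma_1<\sigma_2<\dots$ be a unit rate Poisson process on $(0,\infty)$. Let $\mathbf S$ be the multiset with one branch $T$ for each point in $I_T$. Then $\mathbb P(\mathbf S=S)=u(x)_S^2$. The Cauchy–Schwarz inequality gives

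$$F(x)^2\le\Big(\sum_Sx_S^2e^{-\tau(S)/2}\Big)\,\mathbb E e^{\tau(\mathbf S)/2}\le2\big(1-e^{-\|x\|^2/2}\big)\,\mathbb E e^{\tau(\mathbf S)/2}.$$

We have $\tau(\mathbf S)\le\sigma_1$. This is clear if $\sigma_1>\|x\|^2$, and if $\sigma_1\in I_T$ it follows from $\mathbf S>T$. Since $\mathbb Ee^{\sigma_1/2}=2$, claim 1 follows. So do claims 2 and 3 when $\|x\|^2\le2$.

Now let $\|x\|^2>2$. From $e^{\sigma/2}-e^{\tau/2}\ge(\sigma-\tau)/2$ for $\sigma\ge\tau\ge0$ we obtain

$$4(2-F(x))\ge4-F(x)^2\ge\mathbb E[\sigma_1-\tau(\mathbf S)]. \tag{6}$$

For claim 2, order by height. Merge the intervals of trees of equal height, and intersect them with $(0,2]$. This gives at most $n$ intervals $(a_i,a_i+m_i]$ of total length $2$. If $\sigma_1$ lies in the $i$-th of them, then $\tau(\mathbf S)\le a_i$. So the right side of (6) is at least $e^{-2}\sum_im_i^2/2\ge c/n$.

For claim 3, order by size. Merge the intervals of trees with $2^i\le|T|<2^{i+1}$, and again intersect with $(0,2]$. If both $\sigma_1$ and $\sigma_2$ lie in the $i$-th interval, then $|\mathbf S|>2^{i+1}$, so $\tau(\mathbf S)\le a_i$. The joint density of $(\sigma_1,\sigma_2)$ is $e^{-\sigma_2}$. The right side of (6) is therefore at least $e^{-2}\sum_im_i^3/6$.

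Let $B=\lceil\log_2\|x\|_*^2\rceil$. The trees of size at least $2^B$ carry mass at most $1$. Hence $\sum_{i<B}m_i\ge1$, and $\sum_im_i^3\ge B^{-2}$. ∎

**Proof of Lemma 3.3.** If $E_n\ge1$, then $h_n\le1/E_n\le\frac12+\frac12\varepsilon_n$. Otherwise $\varepsilon_n>1$ and $h_n\le\bar h\varepsilon_n$.

RFD satisfies $h_nE_n\le1$. By (4) all $R_{nj}$ are then nonnegative, and so are all $E_n$. Hence (2) gives $\|x_{n+1}-x_n\|\le1$, and

$$2\ge E_{n+1}\ge R_{n+1,n}K_{n+1,n}\ge h_ne^{-1/2}.$$

So $\bar h=4$ is admissible. ∎

**Proof of Theorem 3.4.** Let $S-T$ denote $S$ with one branch $T$ removed. Differentiating $F$ gives

$$\nabla F(x)=u(x)+B(x)-F(x)x,\qquad B(x)_T=\sum_{S:\,k_T(S)\ge1}\sqrt{k_T(S)}\,x_S\,u(x)_{S-T}.$$

Since $\|u(x)\|=1$, Cauchy–Schwarz gives $B(x)_T^2\le\sum_Sk_T(S)x_S^2$. Multiplying by $|T|$ and summing yields $\|B(x)\|_*\le\|x\|_*$.

Under the probability weights $u(x)_S^2$, the multiplicity $k_T$ is Poisson with mean $x_T^2$. Thus $\|u(x)\|_*^2=1+\|x\|_*^2$. Together these bounds give

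$$\|x_{n+1}\|_*\le\big(|1-h_nE_n|+2h_n\big)\|x_n\|_*+2h_n .$$

Stability and $\varepsilon_n\le4$ imply that $h_n$ is bounded and that

$$|1-h_nE_n|+2h_n=\max\{1+h_n\varepsilon_n,\ h_n(4-\varepsilon_n)-1\}\le1+C_A\varepsilon_n .$$

With $\Sigma_n=\sum_{k<n}\varepsilon_k$ we obtain $\|x_n\|_*\le C_A\,n\,e^{C_A\Sigma_n}$. Lemma 3.1(3) now proves the first claim, and it also holds for $n=0$.

Summing the first claim over $k<n$ gives $\Sigma_n(\log(2+n)+\Sigma_n)^2\ge c_An$. Hence $\Sigma_n\ge c_An^{1/3}$, after decreasing $c_A$. ∎

### A.3 Section 4.1: Cycles

**Proof of Lemma 4.3.** The series defining $F$ extends holomorphically to complex arguments. Let $y$ be the coordinatewise modulus of $x+iz$. The coefficients of the series are nonnegative, so

$$|F(x+iz)|\le e^{\|z\|^2}F(y)\le2e^{\|z\|^2}.$$

Cauchy's estimates now bound each derivative uniformly in real $x$.

For a real unit vector $z$ and $t=\delta^{1/4}$, Taylor's theorem gives

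$$4\delta\ge F(x+tz)+F(x-tz)-2F(x)\ge t^2D^2F(x)[z,z]-Lt^4/12 .$$

So $D^2F(x)[z,z]\le(4+L/12)\sqrt\delta\le L\sqrt\delta/2$. ∎

**Proof of Lemma 4.4.** By scaling we may take $L=1$. Choose an integer $r\ge10$ so large that

$$\rho=r^2/10,\qquad M=\lceil4\log_2r\rceil+3\qquad\text{satisfy}\qquad 2rM\le\rho^{1/2+\eta}.$$

Put $\beta_i=\sin^{-2}(i\pi/r)\in[1,r^2]$ for $0<i<r$. Define sequences by $\mathcal C_0=(1)$ and

$$\mathcal C_{l+1}=\big(\mathcal C_l^M,\ \beta_1\rho^l,\ \mathcal C_l^M,\ \dots,\ \beta_{r-1}\rho^l,\ \mathcal C_l^M\big),$$

where $\mathcal C_l^M$ means $M$ consecutive copies. The $\rho^l$-cycle is $\mathcal C_l$. It is a palindrome of length at most $(2rM)^l$. Its sum $s_l$ obeys $s_{l+1}\le\frac\rho2s_l+r^3\rho^l$, so $s_l\le C\rho^l$.

It follows that every partial product lies in $[1,C]$ on $[-\rho^{-l},0]$. We therefore only need to consider $\lambda\in[0,1]$.

*Claim 1.* We use induction on $l$. The case $l=0$ is $1-\lambda\le(1+\lambda)^{-1}$.

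Put $y=\rho^l\lambda$. Call the steps $\beta_i\rho^l$ *new*. A *block* is a new step together with the $M-1$ copies of $\mathcal C_l$ before it. By the induction hypothesis and $2^{M-3}\ge r^4$, the polynomial of a block has modulus at most

$$1\ \text{ if } y\le r^{-2},\qquad r^2\ \text{ if } r^{-2}<y<1,\qquad \frac{r^2y}{(1+y)^{M-1}}\le\frac1{1+\rho y}\ \text{ if } y\ge1. \tag{7}$$

This proves the bound on $P$ for $y\ge1$. For $y=\sin^2\vartheta\le1$, the new steps contribute

$$\prod_{i=1}^{r-1}(1-\beta_iy)=\frac{\sin^2r\vartheta}{r^2\sin^2\vartheta}.$$

So it suffices to show $r^2\sin^{-2}r\vartheta\ge\sin^{-2}\vartheta+\rho$. For $\pi/r\le\vartheta\le\pi/2$ this follows from $\sin^{-2}\vartheta\le r^2/4$. For $0<\vartheta<\pi/r$, keep the terms $i=0,1$ in the identity

$$r^2\sin^{-2}r\vartheta=\sum_{i=0}^{r-1}\sin^{-2}(\vartheta-i\pi/r).$$

Differentiating the bound on $P$ at zero gives $s_l\ge\rho^l$.

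*Claim 2.* A prefix of $\mathcal C_{l+1}$ consists of fewer than $r$ blocks, further complete copies of $\mathcal C_l$, and a prefix of $\mathcal C_l$. For a given $\lambda$, the middle case of (7) occurs on at most two levels $l$. Iterating over the levels bounds every prefix polynomial by $r^{4r}$. Suffixes are reversed prefixes.

*Claim 3.* The first copy of $\mathcal C_l$ in $\mathcal C_{l+1}$ belongs to no block. A prefix containing it is therefore bounded by $C/(1+\rho^l\lambda)$. Hence

$$\omega_l=\sum_{j\in\mathcal C_l}h_j\sup_{\lambda\in[0,1]}\lambda|P_{0,j}(\lambda)|$$

satisfies $\omega_{l+1}\le\omega_l+C$, so $\omega_l\le C(l+1)$.

Let $\kappa_l$ be the largest of the sums in claim 3 for $\mathcal C_l$, with suprema over $[0,1]$. Fix a position $i$ in $\mathcal C_{l+1}$ and split the positions $j>i$ into three groups.

- Those in the same copy of $\mathcal C_l$ as $i$ contribute at most $\kappa_l$.
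- Suppose $j$ is in the copy immediately after the first new step following $i$. Then $|P_{i,j}|$ is at most $C(1+\rho^l\lambda)$ times the modulus of the corresponding prefix polynomial of that copy. These positions contribute at most $C(s_l+\rho^l\omega_l)$.
- For all other $j$, the segment between $i$ and $j$ splits into a suffix of $\mathcal C_l$, a prefix of $\mathcal C_l$, complete copies, blocks, and at most one new step paired with the complete copy after it. This pair has modulus at most $r^2$. So $|P_{i,j}|\le C$, and these positions contribute at most $Cs_{l+1}$.

Thus $\kappa_{l+1}\le\kappa_l+C(l+1)\rho^l$, which proves the claim. ∎

**Lemma A.1 (Perturbed cycle).** *Consider a $T$-cycle with $1+\log T\le\Lambda$, and a self-adjoint operator $H$ with spectrum in $I$. Let*

$$\psi_{j+1}=\big(1-h_j(H+V_j)\big)\psi_j+h_j\zeta_j,\qquad\|V_j\|\le\theta,\quad\|\zeta_j\|\le\zeta .$$

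*If $\theta T\Lambda$ is below a sufficiently small constant, then*

$$\sum_{j\le k}h_j\|\psi_j-P_{0,j}(H)\psi_1\|\le C\Lambda T^2(\theta\|\psi_1\|+\zeta),\qquad\|\psi_{k+1}-P(H)\psi_1\|\le CT(\theta\|\psi_1\|+\zeta).$$

*Proof.* Variation of constants gives

$$\psi_j-P_{0,j}(H)\psi_1=\sum_{i<j}h_iP_{i,j}(H)(\zeta_i-V_i\psi_i). \tag{8}$$

Let $\mathcal A$ be the first quantity to be bounded. By Lemma 4.4(1, 2),

$$\sum_ih_i\|\zeta_i-V_i\psi_i\|\le\theta\mathcal A+CT(\theta\|\psi_1\|+\zeta).$$

By (8) and Lemma 4.4(3), $\mathcal A$ is at most $CT\Lambda$ times this sum. Absorbing the term in $\theta\mathcal A$ proves the first bound. The second follows from (8) with $j=k+1$ and the suffix bound. ∎

**Lemma A.2 (Gain of one cycle).** *Run a $T$-cycle of (3) from a point $x$ with gradient $g$, and put $b=\|g\|+\nu^{3/4}$. Suppose that $H=-\nabla^2F(x)$ has spectrum in $I$, that $T\le C\nu^{-1/8}$, and that $T^2b\le\Lambda^{-2}$.*

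*Then the path has length at most $CTb$, and $F$ stays within $CT^2b^2$ of $F(x)$. The final point $x_+$ and its gradient $g_+$ satisfy*

$$cT\|g_+\|^2-CTb^2/\Lambda\le F(x_+)-F(x)\le CTb^2 .$$

*Proof.* Let $\bar H_j$ be the average of $-\nabla^2F$ along step $j$. The gradients obey the recursion of Lemma A.1 with $V_j=\bar H_j-H$ and $\zeta=L\nu\le b/(T\Lambda^2)$. Moreover, $\|V_j\|$ is at most $L$ times the path length through step $j$.

Choose $C_0$ with $\sum_jh_j(\|P_{0,j}(H)g\|+\nu)\le C_0Tb$, and put $\theta=2LC_0Tb$. Then $\theta T\Lambda\le C/\Lambda$ and $\theta\|g\|+\zeta\le Cb/(T\Lambda^2)$.

Suppose $\|V_i\|\le\theta$ for all $i<j$. Apply Lemma A.1 with the later perturbations set to zero. It bounds the path length through step $j$ by $C_0Tb+CTb/\Lambda\le2C_0Tb$. So $\|V_j\|\le\theta$, and by induction this holds throughout the cycle. The bound on the variation of $F$ follows from Taylor's theorem.

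Put $q=\sum_jh_jP_{0,j}=(1-P)/\lambda$. Lemma A.1 gives

$$\|x_+-x-q(H)g\|\le CTb/\Lambda,\qquad\|g_+-P(H)g\|\le Cb/\Lambda^2 .$$

By the trapezoidal rule,

$$F(x_+)-F(x)=\tfrac12\langle g+g_+,x_+-x\rangle+O(T^3b^3)=\Big\langle g,\frac{1-P^2}{2\lambda}(H)\,g\Big\rangle+O(Tb^2/\Lambda).$$

It remains to note that $cTP^2\le(1-P^2)/(2\lambda)\le CT$ on $I$. The upper bound follows from $|q|\le CT$. For $\lambda>0$ the lower bound follows from Lemma 4.4(1). For $\lambda<0$ it follows from $1+T|\lambda|/L\le P\le C$. ∎

### A.4 Section 4.3: Why every round makes progress

**Proof of Lemma 4.6.** We have $1-h_jH_j=(1-h_jE_j)+h_ja(u_j)+h_ja(u_j)^*$. Expand the product defining $Z_{n+1,m}$, and view a tensor as a stack of factors.

Consider a nonzero term in which step $n$ removes a factor. That factor was placed on the empty stack at some step $j$, and the steps between $j$ and $n$ left it untouched. Therefore

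$$Z_{n+1,m}=(1-h_nE_n)Z_{n,m}+h_n\sum_{m\le j<n}h_jK_{nj}Z_{n,j+1}Z_{j,m}.$$

Comparison with (4) shows $R_{ni}=h_iZ_{n,i+1}$. Lemma 2.2 completes the proof. ∎

**Proof of Proposition 4.7.** Let the round start at time $m\le\nu^{-1/4}$. By induction over the rounds $\delta\le2$, and by (5) $\delta\ge c\nu^{1/4}$. Definition 4.5 then gives

$$T_*\le C\nu^{-1/8},\quad T_*^3\Gamma\le3\Lambda^{-7},\quad W\Gamma\le2\Lambda^{-5},\quad W\nu^{3/2}\le\Gamma/\Lambda,\quad W\le t_N\le2W\le e^{\Lambda}. \tag{9}$$

Neighboring $T_p$ differ by a factor of at most $\rho$. For $p\le N$ we have $T_i\ge T_p/\rho$ whenever $p/2\le i\le p$, and $T_p\le p$. Hence

$$T_p^2\le Ct_p. \tag{10}$$

If the round is a single step, smoothness gives a gain of at least $(\|g_m\|^2-\nu^2)/(2L)\ge c\Gamma$. Since $\|g_0\|=1$, this covers $m=0$. Assume from now on that $b_1^2\le\Gamma/2$.

**Step 1: A round that is cut short gains $c\Gamma$.** The executed cycles satisfy $\sum_pT_pb_p^2\le\Gamma$. In particular $T_p^2b_p\le(T_*^3\Gamma)^{1/2}\le\Lambda^{-2}$.

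By induction on $p$, the gap at the start of each cycle is within $C\Gamma$ of $\delta$. Indeed, such a gap is at most $2\delta$, so Lemma 4.3 allows us to apply Lemma A.2, and the cycle changes $F$ by $O(T_pb_p^2)$. At all times $j$ in cycle $p$ we then have

$$|\varepsilon_j-\delta|\le C(\Gamma+T_p^2b_p^2)\le CT_*\Gamma\le\delta. \tag{11}$$

This proves the bound on the gap.

Suppose the round stops just before cycle $p$. Then $\sum_{i=2}^pT_ib_i^2>\Gamma/2$. By Lemma A.2 and (9), the total gain is at least

$$c\sum_{i=2}^pT_i\big(\tfrac12b_i^2-\nu^{3/2}\big)-C\Gamma/\Lambda\ge c\Gamma .$$

It remains to exclude that all $2N$ cycles are executed. Suppose they are, and that they end at time $n$. Then $\sum_{p\le2N}T_pb_p^2\le\Gamma$. We will show that $Z_{n,m}$ is impossibly large.

**Step 2: The operator of one cycle.** Fix $p\le N$ and omit the index $p$. Let $v$ be the value of $u$ at the start of the cycle, let $D=D(v)$, and let $H=D-\delta$. The spectrum of $H$ lies in $I$. Put

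$$\gamma^2=T^4b^2+T\Gamma\le C\Lambda^{-7}.$$

For a time $j$ in the cycle, let $w_j$ be the component of $u_j$ orthogonal to $v$. Lemma A.2 gives $\|w_j\|\le CTb$ and $1-\langle u_j,v\rangle\le CT^2b^2$. Together with (11),

$$H_j-H=-S(w_j)+O(\Gamma+T^2b^2)$$

in operator norm. In particular $T\|H_j-H\|\le C\gamma$.

Let $U$ be the product of the factors $1-h_jH_j$ over the cycle, and number its steps $1,\dots,k$. In (8) at the final time, replace each $\psi_i$ by $P_{0,i}(H)\psi_1$. Lemma A.1 bounds the error, and we obtain

$$U=P(H)+Y+O(\Lambda\gamma^2),\qquad Y=\sum_jh_jP_{j,k+1}(H)\,S(w_j)\,P_{0,j}(H). \tag{12}$$

Since $w_j\perp v$, we have $a(w_j)^*=a(w_j)^*(1-a(v))$. Hence $\|a(w_j)^*\psi\|\le\|w_j\|\,\|D^{1/2}\psi\|$. The prefix and suffix operators are bounded and commute with $D$. Therefore

$$|\langle\psi',Y\psi\rangle|\le C\gamma\big(\|D^{1/2}\psi'\|\,\|\psi\|+\|\psi'\|\,\|D^{1/2}\psi\|\big). \tag{13}$$

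The second term can be dropped if $\psi\in\operatorname{span}\{v^{\otimes i}:i\ge0\}$. This span is invariant under $D$, and $a(w_j)^*$ annihilates it.

Next we factor out the ideal growth. Put $\pi_p=P(-\delta)\ge1+T\delta/L$ and $Q_p(\lambda)=P(\lambda-\delta)/\pi_p$. On $[0,4]$ we have

$$|Q_p(\lambda)|\le(1+cT\lambda)^{-1},\qquad|Q_p'(\lambda)|\le CT. \tag{14}$$

For $\lambda\ge\delta$ the first bound follows from Lemma 4.4(1) and the lower bound on $\pi_p$. For $\lambda\le\delta$ it follows from $h_j\delta\le C$ and

$$\frac1{Q_p(\lambda)}=\prod_j\Big(1+\frac{h_j\lambda}{1+h_j(\delta-\lambda)}\Big).$$

The second bound follows from the product rule and Lemma 4.4(1, 2). As a consequence of the first,

$$\|Q_p(D)\psi\|^2\le\|\psi\|^2-c\|D^{1/2}\psi\|^2. \tag{15}$$

**Step 3: The ideal vectors.** Let $\varphi_0=1$ and $\varphi_p=Q_1\cdots Q_p$. For $1\le p\le N$ and $t=t_p$ we claim that on $[0,4]$

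$$|\varphi_{p-1}|+|\varphi_p|\le C(1+t\lambda)^{-2},\qquad|\varphi_p'|\le Ct(1+t\lambda)^{-2}. \tag{16}$$

For bounded $t$ this is immediate from (14). For large $t$, (10) shows that each $T_i$ is a small fraction of $t$. After omitting any one index, the others can be split into two groups whose $T_i$ each sum to at least $t/4$. By (14), each group contributes at most $(1+ct\lambda/4)^{-1}$. This proves (16).

For a polynomial $\varphi$ and a unit vector $v$, the Chebyshev recursion gives

$$\varphi(D(v))\Omega=\sum_i\hat\varphi(i)\,v^{\otimes i},\qquad\text{where}\quad\varphi(2-2\cos\vartheta)\sin\vartheta=\sum_i\hat\varphi(i)\sin\big((i+1)\vartheta\big).$$

Apply Parseval's identity on $[0,\pi]$ to this sine series and to its derivative. With (16) we get

$$\|\varphi_{p-1}(D(v))\Omega\|^2+\|\varphi_p(D(v))\Omega\|^2\le Ct^{-3/2},\qquad\sum_i(i+1)^2\hat\varphi_p(i)^2\le Ct^{-1/2}. \tag{17}$$

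By Cauchy–Schwarz, $\sum_ii\,\hat\varphi_p(i)^2\le C/t$. Unit vectors satisfy $\|v^{\otimes i}-v'^{\otimes i}\|^2\le i\|v-v'\|^2$, so

$$\|\varphi_p(D(v))\Omega-\varphi_p(D(v'))\Omega\|\le Ct^{-1/2}\|v-v'\|. \tag{18}$$

Finally, $\varphi_N$ is a product of factors $1-h_j\lambda/(1+h_j\delta)$ with $\sum_jh_j\le CW$. Hence $\varphi_N\ge\frac12$ on $[0,c/W]$, and

$$\|\varphi_N(D(v))\Omega\|^2\ge cW^{-3/2}. \tag{19}$$

**Step 4: The true vectors follow the ideal ones.** Define

$$\chi_p=\varphi_{p-1}(D(v_p))\Omega,\qquad r_p=\frac{U_{p-1}\cdots U_1\Omega}{\pi_{p-1}\cdots\pi_1}-\chi_p,\qquad r_1=0 .$$

Write $D=D(v_p)$, $Q=Q_p(D)$ and

$$r_p'=Qr_p+(U_p/\pi_p-Q)(r_p+\chi_p).$$

We expand $\|r'_p\|^2$ using (12), (13) and (15). Since $\chi_p$ lies in the span of the $v_p^{\otimes i}$, this gives

$$\begin{aligned}\|r_p'\|^2&\le\|r_p\|^2-c\|D^{1/2}r_p\|^2+C\gamma_p\|D^{1/2}r_p\|\big(\|r_p\|+\|\chi_p\|\big)+C\Lambda\gamma_p^2\big(\|r_p\|+\|\chi_p\|\big)^2\\&\le\|r_p\|^2+C\Lambda\gamma_p^2\big(\|r_p\|^2+t_p^{-3/2}\big).\end{aligned}$$

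The second line uses Young's inequality and (17).

The difference $r_{p+1}-r_p'$ equals $\varphi_p(D(v_p))\Omega-\varphi_p(D(v_{p+1}))\Omega$. By (18) its norm is at most $CT_pb_pt_p^{-1/2}$. With $r_{\max}=\max_{p\le N+1}\|r_p\|$, summation over $p\le N$ yields

$$r_{\max}^2\le C\Lambda r_{\max}^2\sum_p\gamma_p^2+C\Lambda\sum_p\gamma_p^2t_p^{-3/2}+Cr_{\max}\sum_pT_pb_pt_p^{-1/2}.$$

By (9), (10) and $\sum_pT_pb_p^2\le\Gamma$, the three sums satisfy

$$\begin{aligned}
\sum_p\gamma_p^2&\le T_*^3\Gamma+2W\Gamma\le C\Lambda^{-5},\\
\sum_p\gamma_p^2t_p^{-3/2}&\le C\sum_pT_pb_p^2+\Gamma\sum_pT_pt_p^{-3/2}\le C\Gamma,\\
\sum_pT_pb_pt_p^{-1/2}&\le\Big(\Gamma\sum_pT_p/t_p\Big)^{1/2}\le C(\Lambda\Gamma)^{1/2}.
\end{aligned}$$

Consequently

$$r_{\max}^2\le C\Lambda\Gamma=C\Lambda^{-3}W^{-3/2}. \tag{20}$$

**Step 5: The contradiction.** Each cycle is a palindrome, and so is the sequence $(T_p)$. Steps 2–4 therefore also apply to $U_{2N}^*,\dots,U_{N+1}^*$, in this order, with $v$ taken at the end of each cycle.

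It follows that both

$$\frac{U_N\cdots U_1\Omega}{\pi_1\cdots\pi_N}\qquad\text{and}\qquad\frac{U_{N+1}^*\cdots U_{2N}^*\Omega}{\pi_1\cdots\pi_N}$$

are within $C\Lambda^{-3/2}W^{-3/4}$ of the same vector $\chi_{N+1}$. By (19), their inner product is at least $cW^{-3/2}$. Since $\pi_p\ge e^{T_p\delta/2L}$ and $\delta W=\Lambda^2$,

$$Z_{n,m}\ge cW^{-3/2}e^{\delta W/L}\ge c\,e^{\Lambda^2/L-3\Lambda/2}.$$

On the other hand, $\|x_n-x_m\|\le C\sum_pT_pb_p\le C(W\Gamma)^{1/2}\le1$. Lemma 4.6 and $h_{m-1}\ge1/L$ give

$$Z_{n,m}=1+\frac{\langle x_n-x_m,e_{m-1}\rangle}{\nu h_{m-1}}\le1+Le^{\Lambda}.$$

For large $\Lambda$ these two bounds contradict each other. ∎

**Proof of Theorem 4.1.** Choose $\eta\in(0,\frac12)$ with $\alpha'=(\frac54+\frac\eta2)^{-1}\ge\alpha$.

A round with initial gap $\delta$ has $N\le CW/T_*$. Its number of steps is therefore at most

$$CWT_*^{-1/2+\eta}\le C\Lambda^2\delta^{-3/4-\eta/2}.$$

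By Proposition 4.7, the initial gaps of the rounds decrease, and at most $C\Lambda^7\delta^{-1/2}$ of them lie in $[\delta,2\delta)$. Summing over dyadic ranges, the rounds with initial gap at least $\delta$ take at most $C\Lambda^9\delta^{-1/\alpha'}$ steps in total.

Let time $n\le\nu^{-1/4}$ belong to a round with initial gap $\delta$. Then $n\le C\Lambda^9\delta^{-1/\alpha'}$, and so

$$\varepsilon_n\le2\delta\le C(\Lambda^9/n)^{\alpha'}\le C\Lambda^8n^{-\alpha}.$$

For the last statement, replace $T_*$ by $1$ in Definition 4.5. Every learning rate is then $1/L$. The proof of Proposition 4.7 is unchanged, because it uses only upper bounds on $T_*$. A round now takes at most $CW$ steps, so $n\le C\Lambda^9\delta^{-3/2}$ and $\varepsilon_n\le C\Lambda^6n^{-2/3}$. ∎
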